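\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\br}{\bm{r}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bvt}{\bm{\vartheta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sO}{\mathcal{O}}
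\newcommand{\sR}{\mathcal{R}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\allowdisplaybreaks

\title{Model-Free Voltage Control of Affine Grid Models under White Noise: Exact Convergence and a Sharp Regret Constant for Nondegenerate Quadratic Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model-free voltage controller learns the network by perturbing it, and noisy meters make this learning costly. The extremum seeking controller of Chen, Poveda and Li comes with a semi-global practical stability guarantee that tolerates sufficiently small bounded noise. We consider the same static affine voltage model, with white Gaussian measurement noise of any known intensity $\sigma$. We design a decentralized algorithm that i) respects the capacity limits at all times, and ii) converges almost surely to the exact optimal set from every initialization, for continuous convex costs and compact convex capacity sets with interior, without a constraint qualification. For strongly convex quadratic costs, quadratic capacity constraints and a nondegenerate optimum, we also determine the least possible cost of learning. The local minimax regret over a given horizon $T$ is $(d\sigma\|\bla^*\|+o(1))\sqrt T$, where $\bla^*$ is the multiplier of the voltage limits and $d$ is the number of inputs minus the number of binding constraints. Our algorithm attains this constant, and the lower bound applies to centralized controllers as well. Without knowledge of $T$ the algorithm loses a factor $\sqrt2$, and we prove that this factor is optimal as $d\to\infty$.
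\end{abstract}

\section{Introduction}\label{sec:intro}

Voltage control adjusts the power injections of devices in a distribution network so that bus voltages stay within their limits at low operating cost. The sensitivities of voltages to injections are often unavailable. A controller must then infer them from measurements by moving the injections away from their best known values. With noisy measurements, small perturbations give poor estimates, while large perturbations are themselves expensive.

Chen, Poveda and Li \cite{CPL21} combined extremum seeking (ES) with projected primal-dual dynamics to obtain a decentralized model-free controller with hard capacity constraints. Their main result \cite[Theorem~2]{CPL21} assumes an affine voltage map, smooth convex costs, Slater's condition and a compact saddle point set. It asserts that, for a given compact set of initial conditions and a given precision $\nu$, the parameters can be tuned so that the state approaches a $\nu$-neighborhood of the saddle points. A corollary admits measurement noise that is uniformly smaller than an unspecified threshold. Gaussian noise is examined only in simulations. The bound that this theorem gives on the excess cost accumulated up to time $T$ is linear in $T$.

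Later work has developed this result in several directions. General convex programs are treated in \cite{CPL25} and a class of nonconvex programs in \cite{WCS25}, again with practical stability guarantees. Unbiased ES \cite{YDK24} removes the residual error for unconstrained problems with exact measurements. For noisy constraint observations, \cite{LCXX26} proves almost sure convergence of gradient-based primal-dual dynamics, and \cite{AGD26} bounds the oracle complexity of gradient-free methods. In online learning, a centralized algorithm achieves regret $\sqrt T$, up to logarithmic factors, under unknown linear constraints with noisy feedback \cite{HCA25}. These results do not identify how much a given network must pay for being controlled without a model, or whether decentralization adds to that price.

\textbf{Contributions.} We answer both questions for the device models of \cite{CPL21}. We keep the one-way architecture of that paper: the monitored buses broadcast, and each device knows only its own cost and capacity set. The voltage map is static and affine throughout.
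\begin{itemize}
\item[1)] (\emph{Exact Convergence}). Under white noise of any intensity, the applied injections converge almost surely to the optimal set from every initialization. The costs need only be convex and continuous, on compact convex capacity sets with interior. Slater's condition and compactness of the saddle point set are not needed. If the voltage limits cannot be met, the injections approach the cheapest points of least violation (Theorem~\ref{thm:conv}).
\item[2)] (\emph{Explicit Regret}). For nondegenerate quadratic problems, the expected excess cost is $(\sqrt2\,d\sigma\|\bla^*\|+o(1))\sqrt T$, and the expected net voltage violation accumulated up to time $T$ is $o(\sqrt T)$. If $T$ is known, $\sqrt2$ can be replaced by any number larger than one (Theorem~\ref{thm:upper}).
\item[3)] (\emph{Optimality}). For the same problems, no controller, centralized or not, improves on the constant $d\sigma\|\bla^*\|$ uniformly over a neighborhood of the true model. A controller that does not know $T$ cannot improve on $\sqrt2(d-3\sqrt d)\sigma\|\bla^*\|$ (Theorem~\ref{thm:lower}).
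\end{itemize}
These guarantees are asymptotic and rely on decreasing gains. Unlike the estimate in \cite{CPL21}, they are not uniform in the starting time, and we make no claim about tracking a changing network.

The closest work on regret comes from other areas. The order $\sqrt T$ is known to be unavoidable in bandit quadratic optimization \cite{Shamir13}, dynamic pricing \cite{KZ14} and adaptive linear quadratic control \cite{SF20,ZS25}. From these papers we take the principle that inputs with low regret carry little information, and from \cite{KZ14,ZS25} the use of the van Trees inequality \cite{GL95}. Their bounds do not determine the optimal constant. Exact asymptotics for a particular adaptive controller appear in \cite{WJ21}, and early excitation over a known horizon is advocated in \cite{CHB23}. Separating the directions that move binding constraints from those that do not is an idea from process control \cite{FSB05}. To our knowledge, the matching constants, their attainment by a decentralized controller, and the price $\sqrt2$ of an unknown horizon are new.

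Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:algorithm} constructs the algorithm. Section~\ref{sec:performance} states its guarantees and the lower bounds. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\textbf{Notations.} Vectors are bold, $[\bx;\by]$ stacks two vectors, and $[a]_+:=\max\{a,0\}$. The symbol $\|\cdot\|$ is the Euclidean norm or the norm it induces, and $D^\dagger$ is the Moore--Penrose inverse. For a matrix $G$, we write $G_{\sA}$ for the rows indexed by a set $\sA$, and $G_i$ for the columns that belong to device $i$.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{Optimal Voltage Control Problem}

Let $\sM$ be a set of $M$ monitored buses and $\sC$ a set of controllable devices. Device $i$ chooses an injection $\bx_i\in\sX_i\subset\R^{n_i}$ at cost $c_i(\bx_i)$. Put $N:=\sum_i n_i$, $\sX:=\prod_i\sX_i$ and $c(\bx):=\sum_i c_i(\bx_i)$. With voltage limits $\underline v_j<\bar v_j$, the optimal voltage control (OVC) problem is
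\begin{equation}\label{eq:ovc}
\min_{\bx\in\sX}\ c(\bx)\qquad\text{s.t.}\qquad
\bg(\bx):=[\bv(\bx)-\bar{\bv};\ \underline{\bv}-\bv(\bx)]\le0 .
\end{equation}
In \cite{CPL21}, the set $\sX_i$ is an interval for a static var compensator (SVC), and the intersection of a strip and a disc for a distributed generator (DG).

\begin{assumption}\label{ass:convex}
The voltage map is affine, $\bv(\bx)=A\bx+\bb$. Each $\sX_i$ is compact and convex with nonempty interior, and each $c_i$ is convex and continuous on $\sX_i$.
\end{assumption}

We call $(A,\bb)$ the \emph{model} and write $G:=[A;-A]$ for the Jacobian of $\bg$. Let $V(\bx):=\sum_j[g_j(\bx)]_+$, and let $\sX^*$ be the set of minimizers of $c$ among the minimizers of $V$ on $\sX$. When \eqref{eq:ovc} is feasible, $\sX^*$ is its set of optimal solutions.

When the injection $\hat\bx(t)$ is applied, the meters report $\bv(\hat\bx(t))$ plus white noise of intensity $\sigma\ge0$. After subtracting the limits, the measurement process is
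\begin{equation}\label{eq:meas}
d\by(t)=\bg(\hat\bx(t))\,dt+\sigma\,[d\bm W(t);\,-d\bm W(t)],
\end{equation}
where $\bm W$ is a standard Brownian motion in $\R^M$.

\begin{assumption}\label{ass:info}
The model is unknown, and $\by$ is broadcast to the devices. The devices share a clock, a numbering of the $N$ inputs, the value $\sigma$, and a number $\rho>0$. Device $i$ knows $c_i$, $\sX_i$, and a point $\bx_i^\circ$ such that the ball of radius $3\sqrt{n_i}\,\rho$ around $\bx_i^\circ$ lies in $\sX_i$.
\end{assumption}

\subsection{Regret}

The following condition is used only for the results on regret. Its first sentence covers the SVC and DG models of \cite{CPL21} with positive cost coefficients.

\begin{assumption}\label{ass:nondeg}
Each $c_i$ is a strongly convex quadratic, and each $\sX_i$ is described by finitely many convex quadratic or affine inequalities. Problem \eqref{eq:ovc} is feasible. At its solution $\bx^*$, the binding voltage and capacity constraints have linearly independent gradients and positive multipliers, and at least one voltage constraint binds.
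\end{assumption}

Let $\bla^*\in\R^{2M}_+$ be the multiplier of $\bg\le0$, let $\sA$ be its support, and let $m_0$ be the number of binding capacity constraints. Define
\begin{equation}\label{eq:dkappa}
d:=N-m_0-|\sA|,\qquad \kappa:=\sigma\|\bla^*\| .
\end{equation}
By the implicit function theorem applied to the KKT equations \cite{Fiacco76}, Assumption~\ref{ass:nondeg} persists for nearby models with the same binding constraints, and the solution and multipliers depend smoothly on the model.

The \emph{regret} of a controller is
\begin{equation}\label{eq:regret}
\sR(T):=\E\int_0^T\Phi(\hat\bx(t))\,dt,\qquad
\Phi(\bx):=c(\bx)-c(\bx^*)+\bla^{*\top}\bg(\bx).
\end{equation}
The last term charges voltage violations at their marginal value. Hence $\Phi\ge0$ on $\sX$, with equality only at $\bx^*$, and a controller cannot earn negative regret by ignoring the limits.

\subsection{Preliminaries on Sinusoidal Probing}

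Define the probing signals
\[
\bs(t):=\big(\sqrt2\sin(2\pi nt)\big)_{n=1}^N,\qquad
\tilde\bs(t):=\big(\sqrt2\cos(2\pi nt)\big)_{n=1}^N .
\]
Their $2N$ components have zero mean and are orthonormal over any unit interval. Suppose that $\hat\bx=\bx+aU\bs(t)$ is applied for an integer time $\ell$, with $\bx$ and the matrix $U$ fixed. Then
\begin{equation}\label{eq:demod}
\frac1{a\ell}\int d\by\,\bs^\top=GU+\frac{\sigma}{a\sqrt\ell}\,Z,
\end{equation}
where $Z=[Z';-Z']$ and $Z'$ has independent standard normal entries. The estimation variance is thus inversely proportional to the probing energy $a^2\ell$. The design problem is to decide how much energy to spend, when, and in which directions.

\section{Algorithm Design}\label{sec:algorithm}

We first describe a model-based iteration, and then replace the model by estimates.

\subsection{Projected Dual Ascent}

Time is divided into epochs $k=1,2,\dots$, and we put $L_k:=1+\ln k$. In epoch $k$, device $i$ uses the cost $c_i^k:=c_i$ if $c_i$ is strongly convex, and $c_i^k:=c_i+\|\cdot\|^2/(2\sqrt{L_k})$ otherwise. Its response to a price $\bp_i$ is
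\begin{equation}\label{eq:chi}
\bchi_i^k(\bp_i):=\arg\min_{\bx_i\in\sX_i}\ \big\{c_i^k(\bx_i)+\bp_i^\top\bx_i\big\}.
\end{equation}
This map is the gradient of a concave function, so $-\nabla\bchi_i^k$ is symmetric and positive semidefinite wherever it exists. Let $\bchi^k$ collect the responses, and put $c^k:=\sum_ic_i^k$ and $\Lambda_k:=[0,L_k]^{2M}$. With a known model, one could iterate
\begin{equation}\label{eq:dual}
\bla\leftarrow\Proj_{\Lambda_k}\Big(\bla+L_k^{-1}\,\bg\big(\bchi^k(G^\top\bla)\big)\Big).
\end{equation}

\begin{remark}
(\emph{Merely Convex Costs}). Plain primal-dual gradient dynamics can oscillate when the cost is not strictly convex; see \cite{HOBD20}. For example, let $c(q)=q$ and $v(q)=\underline v+q$, with all other limits slack. With unit gains, the model-based dynamics of \cite{CPL21} are $\dot q=\lambda-1$, $\dot\lambda=-q$ near the saddle point, and their orbits are circles. The vanishing regularization in $c_i^k$ allows us to include such costs.
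\end{remark}

\subsection{Model-Free Voltage Control Algorithm}

In \eqref{eq:dual}, the value of $\bg$ can be replaced by an averaged measurement. To estimate $G$, we combine two kinds of probing.

\textbf{Strategy 1)}: A short \emph{burst} in each epoch excites all directions. It yields coarse estimates at a cost that is negligible on the scale $\sqrt T$.

\textbf{Strategy 2)}: For the rest of the epoch, a weak signal excites only the directions that, according to the coarse estimates, leave the binding constraints unchanged. This signal is added to the prices, so the injections remain in $\sX$.

Epoch $k$ consists of a burst of length $k^3$ and a \emph{regulation phase} of length $\ell_k:=8k^7$. The latter is split into $8k^2$ \emph{windows} of length $k^5$. Hence epoch $K$ ends at time $(1+o(1))K^8$. The probing energy is set by a deterministic \emph{schedule} $(w_k)$ satisfying
\begin{equation}\label{eq:schedule}
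\underline w\,k^3\le w_k\le\bar w\,k^3,\qquad S_k:=\sum_{j\le k}w_j,
\end{equation}
for some constants $0<\underline w\le\bar w$. The resulting controller is Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Model-Free Optimal Voltage Control with Tangential Probing.}\label{alg}
Start from any common $\bla\ge0$ and any $\hat G_1\in\R^{2M\times N}$. In epoch $k$, perform the following steps.
\begin{enumerate}
\item \textbf{Scaling.} Using the current $\bla$, set
\[
\sA_k:=\{j:\lambda_j>0\},\qquad
a_k:=\sqrt{(\sigma\|\bla\|+k^{-1})\,w_k/\ell_k},\qquad
b_k:=\rho\,k^{-1/4}/L_k .
\]
Device $i$ sets $\bp_i^0:=\hat G_{k,i}^\top\bla$ and $D_i:=(-\nabla\bchi_i^k(\bp_i^0))^{1/2}$. If this derivative does not exist, or if $\max\{\|D_i\|,\|D_i^\dagger\|\}>L_k$, it sets $D_i:=0$ instead.

\item \textbf{Burst.} Device $i$ injects
\begin{equation}\label{eq:burst}
\hat\bx_i(t)=(1-k^{-1/4})\,\bchi_i^k(\bp_i^0)+k^{-1/4}\bx_i^\circ+b_k\big(\bs_i(t)+D_i\tilde\bs_i(t)\big).
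\end{equation}
With integrals taken over the burst, set
\[
\bar G:=\frac1{b_kk^3}\int d\by\,\bs^\top,\qquad
\bar B:=\frac1{b_kk^3}\int d\by\,\tilde\bs^\top .
\]
Let $P$ be the orthogonal projector onto $\ker\bar B_{\sA_k}$, with $P:=I$ if $\sA_k$ is empty.

\item \textbf{Regulation.} In each window, device $i$ injects
\begin{equation}\label{eq:reg}
\hat\bx_i(t)=\bchi_i^k\Big(\hat G_{k,i}^\top\bla+a_kD_i^\dagger\,(P\bs(t))_i\Big).
\end{equation}
At the end of the window, update
\begin{equation}\label{eq:update}
\bla\leftarrow\Proj_{\Lambda_k}\Big(\bla+\frac1{L_kk^5}\int_{\text{window}}d\by\Big).
\end{equation}
After the last window, set $Y:=-(a_k\ell_k)^{-1}\int d\by\,\bs^\top$, integrating over the regulation phase.

\item \textbf{Estimation.} Device $i$ forms the matrix $\Delta_i$ that equals $(\bar B_i+Y_i-\bar G_iD_i)D_i^\dagger$ on the rows in $\sA_k$ and is zero on the other rows. If $\|\Delta_i\|>k^{-6/5}$, it resets $\Delta_i:=0$. It then sets
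\begin{equation}\label{eq:avg}
G_i^{(k)}:=\bar G_i+\Delta_i,\qquad
\hat G_{k+1,i}:=\frac1{S_k}\sum_{j\le k}w_jG_i^{(j)} .
\end{equation}
\end{enumerate}
\end{algorithm}

The quantities $\bla,\sA_k,a_k,\bar G,\bar B,P,Y$ are functions of the broadcast signal and the shared data. Each device can therefore compute them, and no device sends any message.

\begin{remark}
(\emph{Role of $D$ and $P$}). Let $D$ be the block diagonal matrix with blocks $D_i$. Under Assumption~\ref{ass:nondeg}, the scaling $D$ makes all free directions equally expensive to probe. Estimation errors in the directions normal to the binding voltage constraints are compensated by the feedback \eqref{eq:update}. The projector $P$ avoids spending energy on them, which leaves exactly $d$ directions to be learned accurately.
\end{remark}

\section{Performance Analysis}\label{sec:performance}

\subsection{Convergence under Persistent Noise}

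\begin{theorem}\label{thm:conv}
(Global Almost Sure Convergence.) Let Assumptions~\ref{ass:convex} and~\ref{ass:info} hold. For every $\sigma\ge0$, every schedule \eqref{eq:schedule} and every initialization, Algorithm~\ref{alg} satisfies $\hat\bx(t)\in\sX$ for all $t\ge0$, and
\[
\lim_{t\to\infty}\dist(\hat\bx(t),\sX^*)=0\qquad\text{almost surely.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:conv}. The theorem concerns the injections that are actually applied, including the probing signals. No parameter depends on the model, the initial condition or a target precision.

\subsection{Regret of the Algorithm}

\begin{theorem}\label{thm:upper}
(Regret Constant.) Let Assumptions~\ref{ass:convex}--\ref{ass:nondeg} hold with $\sigma>0$, and let $d,\kappa$ be given by \eqref{eq:dkappa}. As $T\to\infty$, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[i)] With $w_k=4\sqrt2\,k^3$, we have $\sR(T)=(\sqrt2\,d\kappa+o(1))\sqrt T$.
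\item[ii)] For every $\eta>0$ there are schedules, depending only on $\eta$ and $T$, for which $\sR(T)\le((1+\eta)\,d\kappa+o(1))\sqrt T$.
\item[iii)] In both cases, $\E\int_0^Tg_j(\hat\bx)\,dt=o(\sqrt T)$ for $j\in\sA$, and $\E\int_0^T[g_j(\hat\bx)]_+\,dt=\sO(1)$ for $j\notin\sA$. In particular,
\[
\E\int_0^T\big(c(\hat\bx(t))-c(\bx^*)\big)\,dt=\sR(T)+o(\sqrt T).
\]
\end{itemize}
The remainders are uniform over a sufficiently small neighborhood of the model, when $\kappa$ is evaluated at each model of that neighborhood.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Note that the first statement in iii) concerns the signed violation. A binding voltage may still cross its limit, by an amount that tends to zero.

\subsection{Fundamental Limits}

By a \emph{controller} we now mean any rule that selects $\hat\bx(t)\in\sX$ as a progressively measurable function of the past measurements and an independent random seed. It may be centralized, and it may know all costs, capacity sets and limits, as well as the neighborhood $\sU$ below. The regret under each model is defined by \eqref{eq:regret}, with the solution and multiplier of that model.

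\begin{theorem}\label{thm:lower}
(Lower Bounds.) Let $\sigma>0$, and fix a model that satisfies Assumptions~\ref{ass:convex} and~\ref{ass:nondeg}, with constants $d,\kappa$. Let $\sU$ be any neighborhood of this model on which Assumption~\ref{ass:nondeg} holds.
\begin{itemize}
\item[i)] For controllers that may depend on $T$,
\[
\liminf_{T\to\infty}\ \inf_{\text{controllers}}\ \sup_{\sU}\ \frac{\sR(T)}{\sqrt T}\ \ge\ d\kappa .
\]
\item[ii)] Every controller that does not depend on $T$ satisfies
\[
\limsup_{T\to\infty}\ \sup_{\sU}\ \frac{\sR(T)}{\sqrt T}\ \ge\ \sqrt2\,(d-3\sqrt d\,)\,\kappa .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\kappa$ is continuous in the model, Theorem~\ref{thm:upper}~ii) and Theorem~\ref{thm:lower}~i) give the following identity.

\begin{corollary}\label{cor}
(Local Minimax Regret.) Let Assumptions~\ref{ass:convex}--\ref{ass:nondeg} hold with $\sigma>0$, and let $\sU_\epsilon$ be the ball of radius $\epsilon$ around the model. Then
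\[
\lim_{\epsilon\to0}\ \limsup_{T\to\infty}\ \inf_{\text{controllers}}\ \sup_{\sU_\epsilon}\ \frac{\sR(T)}{\sqrt T}=d\,\sigma\|\bla^*\| .
\]
The value is unchanged if $\limsup$ is replaced by $\liminf$, or if the infimum is restricted to the decentralized controllers of Algorithm~\ref{alg}.
\end{corollary}

\begin{remark}
Three points help to interpret these results.

$\bullet$ The network and the costs affect the constant only through $d$ and $\|\bla^*\|$. No condition number appears. When $d=0$, the regret is $o(\sqrt T)$.

$\bullet$ For $d\ge1$, the horizon-free algorithm is within a factor $\sqrt2$ of the best horizon-free controller, and this factor tends to one as $d\to\infty$. We do not determine the best horizon-free constant for a fixed $d$.

$\bullet$ The exponents in Algorithm~\ref{alg} were chosen to simplify the proofs. We have not optimized the lower-order terms, which may dominate over moderate horizons.
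\end{remark}

\section{An Analytical Example}\label{sec:example}

Consider $N$ SVCs with costs $\gamma_iq_i^2$, where $\gamma_i>0$. Let there be one monitored bus, whose uncontrolled voltage lies $\delta>0$ below its lower limit. Assume that the problem is feasible and that no capacity constraint binds at the optimum. The optimal cost $c^*$ is locally proportional to $\delta^2$, so $\|\bla^*\|=2c^*/\delta$, and $d=N-1$. By Corollary~\ref{cor}, the leading term of the local minimax regret, as a fraction of the optimal total cost $c^*T$, is
\[
\frac{2(N-1)\,\sigma}{\delta\sqrt T}.
\]
This fraction does not depend on the line parameters, the locations of the devices, or their cost coefficients.

\section{Conclusion}\label{sec:conclusion}

For static affine voltage models, decentralized model-free control can converge globally and exactly under white measurement noise of any intensity. For nondegenerate quadratic problems, the local minimax regret has leading term $d\sigma\|\bla^*\|\sqrt T$, and broadcast measurements suffice to attain it. The corresponding constants for nonlinear power flow models, and for horizon-free control with fixed $d$, are left open.

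\appendices

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

In Appendices~\ref{app:conv} and~\ref{app:upper}, all constants and all thresholds for ``large $K$'' are deterministic. They depend only on the problem data and on $\sigma,\rho,\underline w,\bar w$.

The injection \eqref{eq:reg} lies in $\sX_i$ by \eqref{eq:chi}. Since $\|\bs_i+D_i\tilde\bs_i\|\le2\sqrt{2n_i}\,L_k$, the injection \eqref{eq:burst} is a convex combination of $\bchi_i^k(\bp_i^0)$ and a point of the ball in Assumption~\ref{ass:info}. Hence $\hat\bx(t)\in\sX$ for all $t$.

Noise enters epoch $k$ through $\sO(k^2)$ Wiener integrals of deterministic functions, namely those in $\bar G$, $\bar B$, $Y$ and \eqref{eq:update}. Normalize them to be standard normal. Let $\Omega_K$ be the event that all of these variables from the epochs $k\le K$ have absolute value at most $L_K$. A union bound gives
\begin{equation}\label{eq:prob}
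\mathbb P(\Omega_K^c)=\sO\big(K^3e^{-L_K^2/2}\big)=\sO(K^{-n})\qquad\text{for every fixed }n .
\end{equation}

\begin{lemma}\label{lem:coarse}
On $\Omega_K$, the estimates of every epoch $k\le K$ satisfy
\begin{equation}\label{eq:coarse}
\|\bar G-G\|+\|\bar B-GD\|=\sO(L_K^2k^{-5/4}),\qquad
\|G^{(k)}-G\|=\sO(L_K^2k^{-5/4}+k^{-6/5}).
\end{equation}
For large $K$ and $K^{1/4}\le k\le K$, we have $L_K^2k^{-5/4}=o(k^{-6/5})$ and
\begin{equation}\label{eq:Ghat}
\|\hat G_k-G\|=\sO(k^{-6/5}),\qquad \|\hat G_{k+1}-\hat G_k\|=\sO(k^{-11/5}).
\end{equation}
\end{lemma}

\begin{proof}
As in \eqref{eq:demod}, each entry of $\bar G-G$ and $\bar B-GD$ is a normalized noise variable multiplied by $\pm\sigma/(b_kk^{3/2})=\sO(L_kk^{-5/4})$. Together with $\|\Delta_i\|\le k^{-6/5}$, this proves \eqref{eq:coarse}. For $k\ge K^{1/4}$ we have $L_K\le4L_k$. Averaging \eqref{eq:coarse} with the weights $w_j/S_{k-1}=\sO(j^3/k^4)$ gives the first bound in \eqref{eq:Ghat}. The second follows from $\hat G_{k+1}-\hat G_k=(w_k/S_k)(G^{(k)}-\hat G_k)$.
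\end{proof}

Define the dual function $q_k(\bla):=\min_{\bx\in\sX}\{c^k(\bx)+\bla^\top\bg(\bx)\}$, and let $q_k^*:=\max_{\Lambda_k}q_k$.

\begin{lemma}\label{lem:dual}
On $\Omega_K$, for large $K$ and $K^{1/3}\le k\le K$, every value of $\bla$ held during epoch $k$ satisfies $q_k^*-q_k(\bla)=\sO(L_k^{-2})$.
\end{lemma}

\begin{proof}
The cost $c^k$ is strongly convex with a modulus $\mu_k$ such that $1/\mu_k=\sO(\sqrt{L_k})$. Thus $\bchi^k$ is $1/\mu_k$-Lipschitz. The gradient $\nabla q_k(\bla)=\bg(\bchi^k(G^\top\bla))$ is uniformly bounded, and its Lipschitz constant is at most $\|G\|^2/\mu_k\le L_k$ for large $k$. The map $\Psi_k$ on the right of \eqref{eq:dual} is therefore a projected gradient step whose step size is at most the inverse Lipschitz constant. Such a map is nonexpansive, and \cite[Theorem~3.1]{BT09} gives, for all $\bla'\in\Lambda_k$ and $n\ge1$,
\begin{equation}\label{eq:ista}
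q_k^*-q_k(\Psi_k^n(\bla'))\le\frac{L_k\,(\operatorname{diam}\Lambda_k)^2}{2n}=\frac{ML_k^3}{n}.
\end{equation}

Each update \eqref{eq:update} in epoch $k-1$ or $k$ has the form $\bla\leftarrow\Psi_k(\bla)+\sO(k^{-1/2})$. Indeed, the probing term in the price is $\sO(L_k^{3/2}k^{-2})$, so by Lemma~\ref{lem:coarse} the applied price differs from $G^\top\bla$ by $\sO(L_kk^{-6/5})$. The noise in a window average is $\sO(L_kk^{-5/2})$. Finally, the box size, step size and regularization weight change by $\sO(1/k)$ between the two epochs, and the last of these changes moves the response by $\sO(1/(k\mu_k))$.

Take $n:=\lceil L_k^5\rceil$, which is less than $8(k-1)^2$ for large $k$. Let $\bla'$ be the multiplier $n$ updates before $\bla$. By nonexpansiveness, $\|\bla-\Psi_k^n(\bla')\|=\sO(nk^{-1/2})$. Since $\nabla q_k$ is bounded, \eqref{eq:ista} proves the lemma.
\end{proof}

By the minimax theorem, $q_k^*=\min_{\sX}(c^k+L_kV)$. Let $\bx^k$ attain this minimum. For $\bla\in\Lambda_k$, strong convexity gives
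\[
q_k^*\ge c^k(\bx^k)+\bla^\top\bg(\bx^k)\ge q_k(\bla)+\frac{\mu_k}2\big\|\bx^k-\bchi^k(G^\top\bla)\big\|^2 .
\]
Under the conditions of Lemma~\ref{lem:dual}, it follows that $\bchi^k(G^\top\bla)-\bx^k=o(1)$. In both phases of the epoch we also have $\hat\bx(t)-\bchi^k(G^\top\bla)=o(1)$, by the price estimate above and \eqref{eq:burst}. By \eqref{eq:prob} and the Borel--Cantelli lemma, almost surely $\Omega_k$ holds for all large $k$. Hence the supremum of $\|\hat\bx(t)-\bx^k\|$ over epoch $k$ tends to zero almost surely.

Lastly, fix $\bx'\in\sX^*$. We have $c^k(\bx^k)+L_kV(\bx^k)\le c^k(\bx')+L_kV(\bx')$ and $V(\bx^k)\ge V(\bx')$. Therefore $c^k(\bx^k)\le c^k(\bx')$ and $V(\bx^k)\le V(\bx')+\sO(1/L_k)$. Since $c^k\to c$ uniformly on the compact set $\sX$, every limit point of $(\bx^k)$ lies in $\sX^*$. This proves Theorem~\ref{thm:conv}.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

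The costs are now strongly convex, so $\bchi^k=\bchi$ and $q_k=q$ do not depend on $k$. Put
\[
\bp^*:=G^\top\bla^*,\qquad J(\bp):=-\nabla\bchi(\bp),\qquad D_*:=J(\bp^*)^{1/2},\qquad B:=G_{\sA}D_* .
\]
Let $P_*$ and $Q$ be the orthogonal projectors onto $\ker B$ and onto $\operatorname{range}D_*\cap\ker B$, respectively.

\begin{lemma}\label{lem:reg}
Near $\bp^*$, the map $\bchi$ is smooth, and $J^{1/2}$ and $(J^{1/2})^\dagger$ are Lipschitz. The matrix $B$ has full row rank, $Q=D_*D_*^\dagger P_*$ has rank $d$, and
\begin{equation}\label{eq:gap}
\sqrt{2\Phi(\bchi(\bp))}=\|D_*(\bp-\bp^*)\|+\sO(\|\bp-\bp^*\|^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $\bchi(\bp^*)=\bx^*$, with the same capacity multipliers as in \eqref{eq:ovc}. The implicit function theorem, applied to the KKT equations of \eqref{eq:chi}, shows that $\bchi$ is smooth near $\bp^*$ and that $J=E_0(E_0^\top HE_0)^{-1}E_0^\top$. Here $H\succ0$ is the Hessian of the Lagrangian, and the columns of $E_0$ form a basis of the common null space of the binding capacity gradients at $\bchi(\bp)$. Thus $J$ has constant rank $N-m_0$, and its nonzero eigenvalues stay away from zero. This gives the Lipschitz properties.

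By linear independence, $G_{\sA}E_0$ has full row rank, and hence so does $B$. The row space of $B$ lies in $\operatorname{range}D_*$, which gives the statements about $Q$.

Let $\phi(\bp):=\min_{\bx\in\sX}\{c(\bx)+\bp^\top\bx\}$, so that $\nabla\phi=\bchi$. With $\bu:=\bp-\bp^*$, complementary slackness and Taylor's formula give
\[
\Phi(\bchi(\bp))=\phi(\bp)-\phi(\bp^*)-\bu^\top\nabla\phi(\bp)=\int_0^1\tau\,\big\|J(\bp^*+\tau\bu)^{1/2}\bu\big\|^2\,d\tau .
\]
Since $J(\bp^*+\tau\bu)^{1/2}\bu=D_*\bu+\sO(\|\bu\|^2)$, we obtain \eqref{eq:gap}.
\end{proof}

The proof has five steps. In Steps 1--3, $K$ is large and we work on $\Omega_K$.

\medskip\noindent\textbf{Step 1)} \emph{Bound the error of the dual loop.}

By linear independence, $\bla^*$ is the unique maximizer of the concave function $q$ on $\R_+^{2M}$. For $\nu>0$, the gap $q(\bla^*)-q(\bla)$ has a positive minimum over $\{\bla\ge0:\|\bla-\bla^*\|=\nu\}$. By concavity, the gap is at least this minimum outside the ball as well. Lemma~\ref{lem:dual} therefore gives $\bla=\bla^*+o(1)$, and hence $\hat\bx=\bx^*+o(1)$, throughout the epochs $K^{1/3}\le k\le K$.

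For $j\notin\sA$, the measured window averages of $g_j$ are then below a negative constant. So $\lambda_j$ reaches zero within the first of these epochs and stays there. For $j\in\sA$, the projection in \eqref{eq:update} is inactive.

For $\bla$ supported on $\sA$, put $\br_k(\bla):=\bg_{\sA}(\bchi(\hat G_k^\top\bla))$. The probing signal has zero mean, so it changes a window average only at second order. The update thus reads
\[
\bla_{\sA}\leftarrow\bla_{\sA}+L_k^{-1}\big(\br_k(\bla)+\sO(L_kk^{-5/2})\big).
\]
Within distance $o(1)$ of $\bla^*$, the Jacobian of $\br_k$ with respect to $\bla_{\sA}$ is $-BB^\top+o(1)$, and $BB^\top\succ0$. Hence there is $c_0>0$ such that consecutive multipliers $\bla,\bla^+$ satisfy
\[
\|\br_k(\bla^+)\|\le(1-c_0/L_k)\,\|\br_k(\bla)\|+\sO(k^{-5/2}).
\]
After $8k^2$ windows, $\br_k(\bla)=\sO(L_kk^{-5/2})$. By \eqref{eq:Ghat}, passing from $\br_k$ to $\br_{k+1}$ adds $\sO(k^{-11/5})$. The Jacobian estimate also gives $\|\bla-\bla'\|=\sO(\|\br_k(\bla)-\br_k(\bla')\|)$, and \eqref{eq:Ghat} gives $\br_k(\bla^*)=\sO(k^{-6/5})$.

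Write $\bp:=\hat G_k^\top\bla$, and recall that $\bp^0$ is its value at the start of the epoch. We conclude that, throughout every epoch $\sqrt K\le k\le K$, we have $\sA_k=\sA$ and
\begin{equation}\label{eq:local}
\|\br_k(\bla)\|+\|\bp-\bp^0\|=\sO(k^{-11/5}),\qquad
\|\bla-\bla^*\|+\|\bp-\bp^*\|=\sO(k^{-6/5}).
\end{equation}

\medskip\noindent\textbf{Step 2)} \emph{Expand the estimate obtained in one epoch.}

Let $\sqrt K\le k\le K$. By Lemma~\ref{lem:reg} and \eqref{eq:local}, no block $D_i$ is reset, so $D=J(\bp^0)^{1/2}$. By \eqref{eq:coarse}, $\bar B_{\sA}=B+\sO(k^{-6/5})$, and $B$ has full row rank. Consequently,
\begin{equation}\label{eq:align}
\|D-D_*\|+\|D^\dagger-D_*^\dagger\|+\|P-P_*\|=\sO(k^{-6/5}),\qquad
a_k^2\ell_k=\kappa w_k\,(1+\sO(1/k)).
\end{equation}

The signal $\bs$ is odd and has period one, so the even terms in the Taylor expansion of $\bchi$ do not correlate with it. Thus
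\[
\int_0^1\bchi(\bp+a_kD^\dagger P\bs)\,\bs^\top dt=-a_kJ(\bp)D^\dagger P+\sO(a_k^3).
\]
Here $J(\bp)=D^2+\sO(k^{-11/5})$ by \eqref{eq:local}, and $a_k=\sO(k^{-2})$. It follows that
\[
Y=GDP+\Xi_k+\sO(k^{-11/5}),\qquad \Xi_k:=\frac{\sigma}{\sqrt{\kappa w_k}}\,Z_k=\sO(L_kk^{-3/2}).
\]
The matrices $Z_k$ consist of normalized Wiener integrals. They are distributed as $Z$ in \eqref{eq:demod} and are independent across epochs. Since $\bar B_{\sA}P=0$,
\begin{equation}\label{eq:BY}
(\bar B+Y-GD)_{\sA}=(\bar B-GD)_{\sA}(I-P)+(\Xi_k)_{\sA}+\sO(k^{-11/5}).
\end{equation}
By \eqref{eq:coarse} and \eqref{eq:BY}, each correction $\Delta_i$ is $o(k^{-6/5})$, so none is reset. Therefore
\[
(G^{(k)}-G)_{\sA}=(\bar G-G)_{\sA}(I-DD^\dagger)+(\bar B+Y-GD)_{\sA}D^\dagger .
\]
Multiply on the right by $D_*Q$. By \eqref{eq:align}, each of $(I-DD^\dagger)D_*$, $D^\dagger D_*Q-Q$ and $(I-P)Q$ is $\sO(k^{-6/5})$. Every coarse error is thus multiplied by a second small factor, and we obtain
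\begin{equation}\label{eq:oneepoch}
(G^{(k)}-G)_{\sA}D_*Q=(\Xi_k)_{\sA}Q+\sO(k^{-11/5}).
\end{equation}

\medskip\noindent\textbf{Step 3)} \emph{Expand the price error in epoch $K$.}

Average \eqref{eq:oneepoch} as in \eqref{eq:avg}. By \eqref{eq:coarse}, the epochs $k<\sqrt K$ contribute only $\sO(L_K^2K^{-13/5})$. Hence
\begin{equation}\label{eq:xi}
QD_*(\hat G_K-G)^\top\bla^*=\bxi_K+\sO(K^{-11/5}),\qquad
\bxi_K:=\frac1{S_{K-1}}\sum_{\sqrt K\le k<K}w_k\,Q\,\Xi_k^\top\bla^* .
\end{equation}
During epoch $K$, \eqref{eq:Ghat} and \eqref{eq:local} give
\[
\bp-\bp^*=(\hat G_K-G)^\top\bla^*+G_{\sA}^\top(\bla-\bla^*)_{\sA}+\sO(K^{-12/5}).
\]
Since $QD_*G_{\sA}^\top=QB^\top=0$, we have $QD_*(\bp-\bp^*)=\bxi_K+\sO(K^{-11/5})$.

The remaining component $(I-Q)D_*(\bp-\bp^*)$ lies in the row space of $B$. It is $\sO(K^{-11/5})$ by \eqref{eq:local}, because $\br_K(\bla)=-BD_*(\bp-\bp^*)+\sO(K^{-12/5})$. Also $D_*D^\dagger P=Q+\sO(K^{-6/5})$. Applying \eqref{eq:gap} to the price in \eqref{eq:reg}, we find that, throughout the regulation phase,
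\begin{equation}\label{eq:pointwise}
\sqrt{2\Phi(\hat\bx(t))}=\Big\|\bxi_K+\sqrt{\kappa w_K/\ell_K}\;Q\bs(t)\Big\|+\sO(K^{-11/5}).
\end{equation}

\medskip\noindent\textbf{Step 4)} \emph{Sum the regret over the epochs.}

The vector $\bxi_K$ is defined on the whole probability space and is Gaussian with zero mean. The upper and lower limit of a bus cannot both bind, so $Z_k^\top\bla^*$ has covariance $\|\bla^*\|^2I$. Hence $\Xi_k^\top\bla^*$ has covariance $(\kappa/w_k)I$, and
\[
\E\|\bxi_K\|^2=(1+o(1))\,d\kappa/S_{K-1}=\sO(K^{-4}).
\]
Over one period, $\bs$ has mean zero and $\|Q\bs\|^2$ has mean $d$. During the burst, $\hat\bx-\bx^*=\sO(K^{-1/4})$ on $\Omega_K$, so the burst contributes $o(K^3)$ to the regret. The event $\Omega_K^c$ is negligible by \eqref{eq:prob}, the boundedness of $\Phi$ on $\sX$, and the Cauchy--Schwarz inequality. Squaring and integrating \eqref{eq:pointwise} now gives
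\begin{equation}\label{eq:perepoch}
\E\int_{\text{epoch }K}\Phi(\hat\bx)\,dt=\frac{d\kappa}2\Big(\frac{\ell_K}{S_{K-1}}+w_K\Big)+o(K^3),
\end{equation}
uniformly over schedules with the same $\underline w,\bar w$.

Let $K$ now be the epoch containing $T$, so that $\sqrt T=(1+o(1))K^4$. Since $\Phi\ge0$, the incomplete epoch contributes $\sO(K^3)$. Thus
\begin{equation}\label{eq:total}
\sR(T)=\frac{d\kappa}2\Big(\sum_{k=2}^K\frac{8k^7}{S_{k-1}}+S_K\Big)+o(K^4).
\end{equation}
For $w_k=4\sqrt2k^3$, both terms in the parentheses are $(\sqrt2+o(1))K^4$. This proves i).

For ii), fix $\theta\in(0,1)$. Take $w_k=4k^3/\theta^4$ for $k\le\theta K$, and $w_k=4\theta k^3$ for $k>\theta K$. These schedules satisfy \eqref{eq:schedule} with constants independent of $T$, and $S_K\le(1+\theta+o(1))K^4$. The terms with $k\le\theta K$ contribute $(2\theta^8+o(1))K^4$ to the sum in \eqref{eq:total}. For the other terms $S_{k-1}\ge(1-o(1))K^4$, so they contribute at most $(1+o(1))K^4$. Choosing $\theta$ with $\theta/2+\theta^8\le\eta$ proves ii).

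\medskip\noindent\textbf{Step 5)} \emph{Bound the accumulated violation.}

For $j\notin\sA$ and large $k$, we have $g_j(\hat\bx)<0$ throughout epoch $k$ on $\Omega_k$. The bound $\sO(1)$ then follows from \eqref{eq:prob}.

Let $j\in\sA$, and let $\lambda_j^k$ be the multiplier at the start of epoch $k$. On $\Omega_k$, the projection in \eqref{eq:update} is inactive, and the burst contributes $o(k^3)$ to $\int g_j\,dt$. Sum \eqref{eq:update} over the windows and take expectations. The Brownian increments have zero mean and $\Omega_k^c$ is negligible, so
\[
\E\int_{\text{epoch }k}g_j(\hat\bx)\,dt=k^5L_k\,\E[\lambda_j^{k+1}-\lambda_j^k]+o(k^3).
\]
By \eqref{eq:local} and \eqref{eq:prob}, $\E\lambda_j^k-\lambda_j^*=\sO(k^{-6/5})$. Summation by parts bounds the total over the complete epochs by $\sO(K^{19/5}L_K)+o(K^4)$. The same identity, applied to the complete windows of the last epoch, bounds their contribution by $\sO(K^{19/5}L_K)$. An incomplete window contributes $\sO(K^5K^{-6/5})$. The total is $o(\sqrt T)$, which proves iii).

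All the estimates above depend on the model only through bounds on $(A,\bb)$, the solution and multipliers, the slacks of the nonbinding constraints, the singular values of $B$, and the dual gap in Step~1. These vary continuously with the model, and $\bchi$ does not depend on it. The estimates are therefore uniform over a small closed ball of models, and Theorem~\ref{thm:upper} is proved.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Both claims are trivial for $d=0$, so let $d\ge1$. Fix $\eta\in(0,1)$.

\medskip\noindent\textbf{Step 1)} \emph{Construct a family of nearby models.}

Let $H\succ0$ be the Hessian of the full Lagrangian of \eqref{eq:ovc}, including the capacity constraints, at the optimal multipliers. Choose $E\in\R^{N\times d}$ with $E^\top HE=I$ whose columns are orthogonal to the gradients of all binding constraints. Put $\bz(\bx):=E^\top H(\bx-\bx^*)$. Since $H^{1/2}E$ has orthonormal columns,
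\begin{equation}\label{eq:zH}
\|\bz(\bx)-\bz(\bx')\|^2\le(\bx-\bx')^\top H(\bx-\bx').
\end{equation}
Write $\bla^*=[\bla^{\rm up};\bla^{\rm lo}]$ and $\bu:=(\bla^{\rm up}-\bla^{\rm lo})/\|\bla^*\|^2$, so that $\|\bu\|=1/\|\bla^*\|$. For $\bvt=[\bth;\beta]\in\R^{d+1}$, consider the affine model
\[
\bv_{\bvt}(\bx):=\bv(\bx)+\bu\,\big(\bth^\top\bz(\bx)+\beta\big).
\]
Let $\bx^*_{\bvt}$, $H_{\bvt}$ and $\Phi_{\bvt}$ denote the corresponding objects, and put $\bze(\bvt):=\bz(\bx^*_{\bvt})$.

At the nominal multipliers, the perturbation adds $\bth^\top\bz(\bx)+\beta$ to the Lagrangian. Differentiating the stationarity condition at $\bvt=0$ shows that $H\,d\bx^*+HE\,d\bth$ is a linear combination of binding gradients. Multiplying by $E^\top$ gives $\nabla\bze(0)=[-I\ \ 0]$.

The full Lagrangian is quadratic in $\bx$, and its capacity terms are nonpositive on $\sX$. Thus $\Phi_{\bvt}(\bx)\ge\frac12(\bx-\bx_{\bvt}^*)^\top H_{\bvt}(\bx-\bx_{\bvt}^*)$ for \emph{every} $\bx\in\sX$. By continuity and \eqref{eq:zH}, we may choose a cube $\Theta=[-\epsilon,\epsilon]^{d+1}$, whose models lie in $\sU$, such that
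\begin{equation}\label{eq:quad}
\Phi_{\bvt}(\bx)\ge\frac{1-\eta}2\,\|\bz(\bx)-\bze(\bvt)\|^2\qquad(\bx\in\sX,\ \bvt\in\Theta).
\end{equation}
Shrinking $\Theta$ further, we also have
\begin{equation}\label{eq:small}
\|\bze'\|\le1,\qquad
\big\|I+\partial_{\bth}\bze(\bvt)-\partial_\beta\bze(\bvt)\,\bze'^\top\big\|\le\eta
\end{equation}
for all $\bvt\in\Theta$ and all $\bze'$ in the convex hull of $\bze(\Theta)$.

\medskip\noindent\textbf{Step 2)} \emph{Derive an information inequality.}

Draw $\bvt$ from the density $f_0\propto\prod_l\cos^2(\pi\vartheta_l/(2\epsilon))$ on $\Theta$. From now on, $\E$ includes this draw. The matrix $-\nabla^2\ln f_0$ is positive semidefinite, and $I_0:=\E\tr(-\nabla^2\ln f_0(\bvt))$ is finite.

Fix a controller, and let $\sF_t$ be generated by its seed and the measurements up to time $t$. Define
\[
\bz_t:=\bz(\hat\bx(t)),\qquad \hat\bze_t:=\E[\bze\,|\,\sF_t],\qquad
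e(t):=\E\|\bze-\hat\bze_t\|^2,\qquad F(t):=\E\int_0^t\|\bz_\tau-\bze\|^2d\tau .
\]
By \eqref{eq:quad},
\begin{equation}\label{eq:bayes}
\sup_{\sU}\sR(t)\ge\frac{1-\eta}2\,F(t).
\end{equation}

The drift of the measurements is bounded and affine in $\bvt$. By Girsanov's theorem, the posterior density $f_t$ is $f_0$ times the exponential of a quadratic polynomial in $\bvt$ with Hessian $-\Gamma_t$, where
\[
\Gamma_t:=\kappa^{-2}\int_0^t[\bz_\tau;1][\bz_\tau;1]^\top d\tau .
\]
Both $f_t$ and $\nabla f_t$ vanish on the boundary of $\Theta$. Let $U\in\R^{(d+1)\times d}$ be $\sF_t$-measurable with $\|U\|^2\le2$. Integration by parts in $\bvt$ gives
\begin{align*}
\E\big[(\bze-\hat\bze_t)^\top U^\top\nabla\ln f_t\,\big|\,\sF_t\big]&=-\E\big[\tr(\nabla\bze\,U)\,\big|\,\sF_t\big],\\
\E\big[\nabla\ln f_t\,(\nabla\ln f_t)^\top\,\big|\,\sF_t\big]&=\Gamma_t+\E\big[-\nabla^2\ln f_0\,\big|\,\sF_t\big].
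\end{align*}
Taking expectations and using the Cauchy--Schwarz inequality, we obtain a van Trees inequality in which $U$ may depend on the data:
\begin{equation}\label{eq:vt}
\big(\E\tr(\nabla\bze\,U)\big)^2\le e(t)\,\big(\E\tr(U^\top\Gamma_tU)+2I_0\big).
\end{equation}

Take $1\le n\le d$ and deterministic times $0=t_0<t_1<\dots<t_n=t$. Let $\Pi$ be the orthogonal projector of $\R^d$ onto the orthogonal complement of the vectors $\hat\bze_{t_l}-\hat\bze_t$, $1\le l<n$. Its rank is at least $d-n+1$. Choose $U:=[\Pi;\,-\hat\bze_t^\top\Pi]$. By \eqref{eq:small}, we have $\|U\|^2\le2$ and
\[
\tr(\nabla\bze\,U)\le-(1-\eta)(d-n+1).
\]
Moreover, $U^\top[\bz_\tau;1]=\Pi(\bz_\tau-\hat\bze_{t_l})$ for every $1\le l\le n$. For $\tau\in(t_{l-1},t_l]$, the vector $\bz_\tau$ is $\sF_{t_l}$-measurable, and hence
\begin{equation}\label{eq:pyth}
\E\|\bz_\tau-\hat\bze_{t_l}\|^2=\E\|\bz_\tau-\bze\|^2-e(t_l).
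\end{equation}
Substituting these facts into \eqref{eq:vt} yields
\begin{equation}\label{eq:key}
e(t)\Big(F(t)-\sum_{l=1}^n(t_l-t_{l-1})\,e(t_l)+2\kappa^2I_0\Big)\ge\alpha_n^2,\qquad
\alpha_n:=(1-\eta)(d-n+1)\,\kappa .
\end{equation}

\medskip\noindent\textbf{Step 3)} \emph{Treat a given horizon.}

With $n=1$ and $t=T$, inequality \eqref{eq:key} gives
\[
F(T)+2\kappa^2I_0\ge Te(T)+\frac{\alpha_1^2}{e(T)}\ge2\alpha_1\sqrt T .
\]
By \eqref{eq:bayes}, every controller satisfies $\sup_{\sU}\sR(T)\ge(1-\eta)^2d\kappa\sqrt T-\kappa^2I_0$. The constant $I_0$ depends on neither the controller nor $T$. Letting $T\to\infty$ and then $\eta\to0$ proves i).

\medskip\noindent\textbf{Step 4)} \emph{Treat an unknown horizon.}

Claim ii) is trivial for $d\le9$. Let $d\ge10$ and $n:=\lceil\sqrt{2d}\,\rceil$, so that $5\le n\le d$. Put
\[
\bar F:=\limsup_{t\to\infty}F(t)/\sqrt t,\qquad \underline e:=\liminf_{t\to\infty}\sqrt t\,e(t).
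\]
We may assume $\bar F<\infty$. By \eqref{eq:pyth} with a single interval, $te(t)\le F(t)$, so $\underline e$ is finite too.

Choose $t_l:=(l/n)^4t$. As $t\to\infty$, the sum in \eqref{eq:key} is at least $(h_n\underline e-o(1))\sqrt t$, where
\[
h_n:=\sum_{l=1}^n\frac{l^4-(l-1)^4}{n^2l^2}\ge\frac1{n^2}\sum_{l=1}^n(4l-6)=2-\frac4n .
\]
Pass to the limit in \eqref{eq:key} along a sequence on which $\sqrt t\,e(t)\to\underline e$. This gives
\[
\alpha_n^2\le\underline e\,(\bar F-h_n\underline e)\le\frac{\bar F^2}{4h_n}.
\]
Hence $\bar F\ge2\sqrt{h_n}\,\alpha_n$. By \eqref{eq:bayes}, after letting $\eta\to0$,
\[
\limsup_{T\to\infty}\ \sup_{\sU}\frac{\sR(T)}{\sqrt T}
\ge\sqrt2\Big(1-\frac2n\Big)(d-n+1)\,\kappa
\ge\sqrt2\Big(d-(n-1)-\frac{2d}n\Big)\kappa .
\]
Both $n-1$ and $2d/n$ are at most $\sqrt{2d}$, and $2\sqrt2<3$. This proves ii) and completes the proof of Theorem~\ref{thm:lower}.

\end{document}
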